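# Adversarial Sleeping Bandits: A Sublinear Approximation Ratio in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with $N$ actions when an adversary chooses both the available actions and their losses, and the benchmark is the best ranking of the actions. Emamjomeh-Zadeh, Wei, Luo and Kempe (2021) gave an efficient algorithm whose loss is at most $N$ times the benchmark, plus a term independent of the horizon. We reduce this ratio to $O(N(\log\log N/\log N)^3)$. The new algorithm also runs in polynomial time, uses only bandit feedback, assumes nothing about the losses or the available sets, and has an additive term that is polynomial in $N$ and independent of the horizon.

The bound is one point on a trade-off. If at most $K$ actions are available per round, ratio $O(N/g)$ is achievable in time $N^{O(1)}g^{O(\min\{g^{1/3},\sqrt K\})}$. The guarantees carry over to agnostic learning of decision lists.

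## 1 Introduction

In the sleeping bandit problem, a learner repeatedly picks one of $N$ actions and sees the loss of that action. Only some actions are on offer in each round, as when a shop recommends among the products in stock. A natural benchmark is a *ranking* of the actions, which always plays its highest-ranked available action.

Kleinberg et al. (2010) obtained sublinear regret against the best ranking by keeping one weight for each of the $N!$ rankings. Kanade and Steinke (2014) showed that an efficient no-regret algorithm would yield an efficient PAC learner for DNF formulas.

Emamjomeh-Zadeh et al. (2021) therefore proposed to compare the learner's loss with $\alpha$ times the loss of the best ranking. With at most $K$ available actions, they achieved $\alpha=O(\log K)$ when every round has exactly one zero-loss action. With exactly two such actions and full information, they achieved $\alpha=O(K^2)$. For the general problem, their LEVEL algorithm has $\alpha=N$. To our knowledge, no polynomial-time algorithm with $\alpha=o(N)$ has been found since, even with full information.

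We give such an algorithm, called SIEVE. Table 1 lists its guarantees.

**Table 1.** Results for arbitrary losses and bandit feedback over $T$ rounds. Here $8\le g\le N$, $s=\min\{g^{1/3},\sqrt K\}$, and $c>0$ is any constant.

| Algorithm | Approx. ratio | Additive term | Time per round |
|---|---|---|---|
| Kleinberg et al. (2010) | $1$ | $O(\sqrt{NKT\log N})$ | exponential |
| LEVEL (Emamjomeh-Zadeh et al., 2021) | $N$ | $O(N^2)$ | $\mathrm{poly}(N)$ |
| SIEVE (Theorem 3) | $256N/g$ | $N^{O(1)}g^{O(s)}$ | $N^{O(1)}g^{O(s)}$ |
| SIEVE (Corollary 9a) | $O(N(\log\log N/\log N)^3)$ | $\mathrm{poly}(N)$ | $\mathrm{poly}(N)$ |
| SIEVE (Corollary 9b) | $O(1+N^{1-c/\sqrt K})$ | $\mathrm{poly}(N)$ | $\mathrm{poly}(N)$ |

For ratio $O(N/g)$, it is enough to compete with a ranking on about a $g/N$ fraction of the learner's mistakes. The main step is to make such a fraction simple, for all rankings at once and while the available sets arrive online.

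SIEVE sorts the sets on which it errs into layers of size $\Theta(N)$. In every full layer, with at most $N$ exceptions, there are $g$ sets on which the ranking's choice is determined by a conjunction of length at most $g$. An earlier layer, together with a few guesses, then confines the relevant actions of such a set to $O(g^{2/3})$ candidates. On so few candidates, a polynomial of degree $O(g^{1/3})$ approximates the conjunction. Hashing and sampling make the cost of a guess depend essentially on $g$ rather than on $N$.

**Related work.** Efficient no-regret algorithms are known for $K=2$ (Hazan et al., 2012) and for stochastic availability (e.g., Saha et al., 2020). Nguyen and Mehta (2024) treat the fully adversarial problem under the different criterion of per-action regret.

Competing with rankings includes agnostic learning of decision lists on $n$ variables. With i.i.d. examples, the best previous polynomial-time ratio we know for that problem is $O(n/\log n)$, from the subsampling argument of Kearns and Li (1993). More is known for the subclass of disjunctions. Awasthi et al. (2010) obtain ratio $O(n^{1/3+\epsilon})$. Diakonikolas et al. (2025) obtain ratio $1$ at constant excess error in time $2^{\tilde O(n^{1/3})}$, as well as a trade-off between time and ratio. These results do not cover decision lists or rankings.

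Several of our ingredients come from earlier work.

- Diakonikolas et al. (2025) guess examples that avoid an unknown set and delete their coordinates before applying a low-degree approximation. A similar step appears in the disjointness protocol of Babai et al. (1986). The balance that gives the exponent $1/3$ goes back to Klivans and Servedio (2004).
- Chebyshev approximation of conjunctions is due to Nisan and Szegedy (1994). Kanade and Thaler (2014) use one-sided approximations for learning.
- Our rule for choosing actions is a variant of regret matching (Hart and Mas-Colell, 2000). As in LEVEL, the state changes only after a mistake.

## 2 Problem Setting and Preliminaries

The action set is $[N]$, with $N\ge 8$. In round $t=1,\dots,T$, the adversary picks a nonempty set $\mathcal A_t\subseteq[N]$ with $|\mathcal A_t|\le K$ and losses $\ell_t:\mathcal A_t\to[0,1]$. The learner sees $\mathcal A_t$, draws $a_t\in\mathcal A_t$, and observes only $\ell_t(a_t)$. The adversary may use the entire past, including the learner's past random bits. The learner knows $K$, and $K=N$ is always a valid choice.

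For a ranking $\sigma$ of $[N]$, let $\sigma(A)$ be the highest-ranked action of $A$. Put
$$L(\sigma)=\sum_{t=1}^T\ell_t(\sigma(\mathcal A_t)),\qquad L^*=\min_\sigma L(\sigma).$$
We seek bounds of the form $\mathbb E[\sum_t\ell_t(a_t)]\le\alpha\,\mathbb E[L^*]+\beta$.

**Notation.** Given $\sigma$, we write $\mathrm{Pre}(u)$ for the set of actions ranked strictly before $u$. Two sets *meet* if their intersection is nonempty. Running time counts arithmetic operations.

### 2.1 Preliminaries: Hedge on the $\ell_1$ Ball

We run HEDGE (Freund and Schapire, 1997) with the $2D$ signed unit vectors of $\mathbb R^D$ as experts. An expert's gain is its inner product with the current vector $z_n$, and the output $\theta_n$ is the weighted average of the experts. Rescaling Theorem 2.2 of Cesa-Bianchi and Lugosi (2006) gives the following.

**Lemma 1.** *With its learning rate tuned for $M$ steps, HEDGE computes $\theta_n$ from $z_1,\dots,z_{n-1}$ so that, for every sequence $z_1,\dots,z_M\in[-2N,2N]^D$,*
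$$\Big\|\sum_{n=1}^M z_n\Big\|_\infty\le\sum_{n=1}^M\langle\theta_n,z_n\rangle+2N\sqrt{2M\ln(2D)}.$$

### 2.2 Preliminaries: Hashing and a One-Sided Polynomial

For every $b$, there is an explicit family $\Psi$ of $O((N+b)^2)$ maps $\psi:[N]\to[b]$ such that any two distinct actions collide under at most a $1/b$ fraction of the maps (Carter and Wegman, 1979).

We also need a polynomial that approximates $\mathbf 1[x=0]$ from below, with summable errors.

**Lemma 2.** *Let $h\ge1$ be an integer and $d=\lceil\sqrt{8h}\rceil$. There is a polynomial $q$ of degree at most $3d$ with $q(0)=1$ and*
$$-\frac1{64x^2}\le q(x)\le0\qquad(x=1,\dots,2h).$$
*The absolute values of the coefficients of $z\mapsto q(2hz)$ sum to at most $3h\cdot7^{3d}$.*

*Proof.* The Chebyshev polynomial $T_d$ satisfies $|T_d|\le1$ on $[-1,1]$, $T_d(1)=1$ and $T_d'(1)=d^2$. Hence
$$F(x)=\frac{h\,(1-T_d(1-x/h))}{d^2x}$$
is a polynomial of degree $d-1$ with $F(0)=1$. On $(0,2h]$ it satisfies $0\le F(x)\le 2h/(d^2x)\le1/(4x)$. So $q(x)=(1-x)F(x)^3$ has the required degree and values.

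Let $\|\cdot\|$ denote the sum of the absolute coefficients, which is submultiplicative. The polynomials $P_k(z)=T_k(1-2z)$ obey $P_{k+1}=2(1-2z)P_k-P_{k-1}$, so $\|P_k\|\le7^k$ by induction. Since $P_d(0)=1$, the polynomial $F(2hz)=(1-P_d(z))/(2d^2z)$ has norm at most $7^d$. Finally, $\|1-2hz\|\le3h$. ∎

## 3 The General Bandit Setting

After observing its loss, the learner declares round $t$ a *mistake* with probability $\ell_t(a_t)$. The expected number of mistakes equals the expected loss. The algorithm works in *epochs* of $M$ mistakes and restarts after each one. Within an epoch, $A_n$ denotes the available set at the $n$-th mistake. Sets with different indices count as different sets.

In each round the learner computes a feature vector in $[0,1]^D$ for every available action. Write $\phi_n(a)$ for these vectors at the $n$-th mistake. We design them so that, in a typical epoch, every ranking $\sigma$ has a vector $\theta^*$ of bounded norm whose scores $f_n(a)=\langle\theta^*,\phi_n(a)\rangle$ have two properties.

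**Property 1.** *For all $n$ and all $a\in A_n$, we have $f_n(a)\le\mathbf 1[a=\sigma(A_n)]$.*

**Property 2.** *The total score satisfies $\sum_{n=1}^M\sum_{a\in A_n}f_n(a)\ge gM/(16N)$.*

Thus $\theta^*$ gives a positive score only to the choice of $\sigma$, and it does so often.

### 3.1 The SIEVE Algorithm

Fix an integer $g$ with $8\le g\le N$, and set
$$h=\min\{\lceil g^{2/3}\rceil,K+1\},\qquad r=\begin{cases}\lceil2g/h\rceil&\text{if }h\le K,\\0&\text{if }h=K+1,\end{cases}$$
$$d=\lceil\sqrt{8h}\rceil,\qquad b=8g^4,\qquad R=3hN(7g)^{3d},$$
$$\nu=256g\,\big\lceil\ln\big(4M^2N(N+1)^{3g}\big)\big\rceil.$$
Note that $2\le h<g$. The epoch length $M$ is fixed below. Let $\Psi$ be the hash family with range $[b]$.

**Layers.** Each $A_n$ is filed in one of the layers $1,2,\dots$. For each scale $k\in\{1,h,g\}$, a layer also keeps a list of $k$-element sets called *$k$-blocks*, with repetitions allowed. An action is *$k$-saturated* in a layer if it belongs to $k$ of that layer's $k$-blocks. A set $A$ *passes* a layer if

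1. the layer already holds at least $N$ filed sets, and
2. for every scale $k$, fewer than $k$ actions of $A$ are not $k$-saturated in the layer.

Let $\lambda(A)$ be the first layer that $A$ does not pass in the current state. The set $A_n$ is filed in layer $\lambda_n=\lambda(A_n)$. If condition 2 fails there, we pick one violated scale $k$ and $k$ actions of $A_n$ that are not $k$-saturated, and store them as a new $k$-block.

A $k$-saturated action never enters another $k$-block of that layer. In particular, its $k$-blocks do not change afterwards.

**Samples.** For $j\in[M]$ and $u\in[N]$, the *stream* $(j,u)$ is the sequence of sets $A_n$ with $u\in A_n$ and $\lambda_n>j$. For each $i\in\{0,\dots,\lceil\log_2M\rceil\}$, an arriving member of the stream is *sampled at rate $2^{-i}$* by an independent coin with that success probability. The list $\mathcal L_{j,u,i}$ stores the first $3\nu$ sets sampled in this way.

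**Features.** A *guess* is a tuple $\gamma=(j,u,i,\psi,W,E)$. Here $j,u,i$ are as above, $\psi\in\Psi$, $W\subseteq[b]$, $E\subseteq[3\nu]$, and $|W|,|E|\le r$. Given an available set $A$, the *candidate set* $C_\gamma(A)$ consists of the actions $v\in A$ that satisfy three conditions.

- **(C1)** $v$ is not $g$-saturated in layer $j$.
- **(C2)** Either $v$ is not $h$-saturated in layer $j$, or at least $h/2$ of its $h$-blocks there meet $\psi^{-1}(W)$.
- **(C3)** $v$ lies in no set stored in $\mathcal L_{j,u,i}$ at a position in $E$. Positions not yet filled are ignored.

The guess is *active* on $A$ if $u\in A$, $\lambda(A)>j$ and $|C_\gamma(A)|\le2h$. There is one feature for each guess $\gamma$ and each tuple $y\in[b]^k$ with $0\le k\le3d$:
$$\phi^{\gamma,y}(a)=\mathbf 1[a=u\text{ and }\gamma\text{ is active on }A]\cdot\prod_{l=1}^k\frac{|C_\gamma(A)\cap\psi^{-1}(y_l)|}{2h}.$$
Each feature lies in $[0,1]$ and is nonzero on at most one action. The number of features satisfies
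$$D\le M^2N\,|\Psi|\,(b+1)^{r+3d}(3\nu+1)^r.\tag{1}$$

We take $M$ to be the least power of two with
$$M\ge2^{13}N^4R^2\ln(2D).\tag{2}$$
For $M\ge N$, inequality (1) gives $\ln(2D)=O(N\ln M)$. So such an $M$ exists, and $M\le(NR)^{O(1)}$.

> **Algorithm 1: SIEVE**
>
> At the start of an epoch, empty all layers and lists and restart HEDGE. In each round $t$:
>
> 1. Receive $\mathcal A_t$ and compute $\phi(a)$ for $a\in\mathcal A_t$. With $\theta$ the current output of HEDGE, let $w(a)=\langle\theta,\phi(a)\rangle$ and $w^+=\sum_{a\in\mathcal A_t}\max\{w(a),0\}$.
> 2. If $w^+=0$, let $p_t$ be a point mass on any available action, and let $\kappa_t\equiv0$. Otherwise, on the actions with $w(a)\ge w^+/(2N)$, let $p_t(a)\propto w(a)$ and $\kappa_t(a)=w^+/w(a)$. Both are zero on the other actions.
> 3. Play $a_t\sim p_t$, and declare a mistake with probability $\ell_t(a_t)$.
> 4. After a mistake, give $z=\sum_{a\in\mathcal A_t}\phi(a)-\kappa_t(a_t)\phi(a_t)$ to HEDGE, file $\mathcal A_t$, and update the lists. The $M$-th mistake ends the epoch.

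**Theorem 3.** *Let $s=\min\{g^{1/3},\sqrt K\}$. For every $T$ and every adaptive adversary, SIEVE satisfies*
$$\mathbb E\Big[\sum_{t=1}^T\ell_t(a_t)\Big]\le\frac{256N}{g}\,\mathbb E[L^*]+N^{O(1)}g^{O(s)}.$$
*Its time per round is $N^{O(1)}g^{O(s)}$. All hidden constants are absolute.*

### 3.2 The Analysis of SIEVE

The proof uses five lemmas. Lemmas 4 and 5 describe the layers, and Lemma 6 describes the samples. Lemma 7 combines them to obtain Properties 1 and 2. Lemma 8 relates these properties to the learner's choices.

For Lemmas 4 and 5, fix a completed epoch and a ranking $\sigma$. The *reference layer* $j(u)$ of an action $u$ is the first layer in which, at the end of the epoch, fewer than $g$ filed sets meet $\mathrm{Pre}(u)$. Empty layers qualify, so $j(u)\le M/N+2\le M$. If $u$ is ranked before $u'$, then $j(u)\le j(u')$. We call stream $(j(u),u)$ *the stream of $u$* and denote its length by $m_u$.

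**Lemma 4.** *For each action $u$, there are sets $W_u\subseteq S_u\subseteq\mathrm{Pre}(u)$ and $U_u\subseteq[N]$ with*
$$|S_u|<g,\qquad|W_u|\le r,\qquad|U_u|\le\min\{2g,rh\},$$
*for which the following hold. Blocks and saturation refer to layer $j(u)$, at any time in the epoch.*

*(a) Every $A$ in the stream of $u$ has $A\cap\mathrm{Pre}(u)\subseteq S_u$. No action of $S_u$ is $g$-saturated.*

*(b) If $v\in S_u$ is $h$-saturated, then at least $h/2$ of its $h$-blocks meet $W_u$.*

*(c) If an action lies in at least $h/2$ of the $h$-blocks that meet $S_u$, then it lies in $U_u$.*

*Proof.* Each filed set creates at most one block and contains the block it creates. Hence fewer than $g$ blocks of layer $j(u)$ meet $\mathrm{Pre}(u)$. We define all three sets from the final state of this layer.

Let $S_u$ be the set of $1$-saturated actions in $\mathrm{Pre}(u)$. Each has its own $1$-block, so $|S_u|<g$. A set that passes the layer contains only $1$-saturated actions. Moreover, no action of $\mathrm{Pre}(u)$ lies in $g$ blocks. This proves (a).

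If $h=K+1$, no $h$-block is ever created, and we take $W_u=U_u=\emptyset$. Suppose instead that $h\le K$.

Start from $W_u=\emptyset$. While some $h$-saturated $v\in S_u$ has fewer than $h/2$ of its $h$-blocks meeting $W_u$, add $v$ to $W_u$. Each addition increases the number of blocks meeting $W_u$ by more than $h/2$, so $|W_u|\le2g/h\le r$. This gives (b) for the final state. It also gives (b) at earlier times, because the $h$-blocks of an action are final once it is $h$-saturated.

Let $U_u$ consist of the actions that satisfy the hypothesis of (c) in the final state. Blocks are never removed, so (c) holds at all times. Counting incidences with the $h$-blocks that meet $S_u$ gives $|U_u|\,h/2\le gh$. Hence $|U_u|\le2g\le rh$. ∎

Call $A_n$ *covered* if it belongs to the stream of $\sigma(A_n)$, that is, if $\lambda_n>j(\sigma(A_n))$. Let $Q$ be the number of covered sets.

**Lemma 5.** *We have $Q\ge gM/(8N)\ge16gN$. The stream of each action contains only covered sets, and $\sum_um_u\le gQ$.*

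*Proof.* Within a layer, each action lies in at most $k$ of the $k$-blocks, so there are at most $N$ blocks of each scale. A set is filed without creating a block only while the layer holds fewer than $N$ sets. Thus a layer holds at most $4N$ sets. Every nonempty layer except possibly the last holds at least $N$ sets. It follows that at least $M/(4N)-1$ layers hold at least $N$ sets.

The map $u\mapsto j(u)$ takes at most $N$ values. Consider a layer $j$ that holds at least $N$ sets and is not one of these values. Sort its sets $A$ by the rank of $\sigma(A)$, highest first, and let $u$ be the choice of $\sigma$ on the $g$-th set.

Fewer than $g$ sets of the layer meet $\mathrm{Pre}(u)$, so $j(u)\le j$. By the choice of $j$, this means $j(u)<j$. Each of the first $g$ sets $A$ then has $j(\sigma(A))\le j(u)<j$, so it is covered. Since $M\ge128N^2$ by (2),
$$Q\ge g\Big(\frac M{4N}-1-N\Big)\ge\frac{gM}{8N}\ge16gN.$$

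If $A_n$ is in the stream of $u$, then $j(\sigma(A_n))\le j(u)<\lambda_n$, so $A_n$ is covered. Among the actions whose streams contain $A_n$, take the lowest-ranked one, $u$. The others lie in $A_n\cap\mathrm{Pre}(u)$, which has fewer than $g$ elements by Lemma 4(a). So $A_n$ lies in at most $g$ of these streams. ∎

We next show that a few sampled sets remove most of the irrelevant candidates. Fix a tuple $(j,u,i,S,U)$, where $S,U\subseteq[N]$, $|S|\le g$ and $|U|\le2g$. The following process is used only in the analysis.

Start with $G=\emptyset$ and read the stream $(j,u)$. Call an arriving member $A$ *fresh* if
$$A\cap S=\emptyset\qquad\text{and}\qquad|(A\cap U)\setminus G|>h.$$
If a fresh set is sampled at rate $2^{-i}$, we *select* it and replace $G$ by $G\cup A$. At most $|U|/h\le g$ sets are selected.

An epoch is *good* if the following hold for all such tuples.

- **(G1)** At most $3\nu$ of the first $2^i\nu$ members of the stream are sampled at rate $2^{-i}$.
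- **(G2)** Fewer than $2^i\nu/(32g)$ members are fresh.

**Lemma 6.** *Conditioned on the history at its start, an epoch fails to be good with probability at most $1/2$.*

*Proof.* Fix a tuple. Whether a set belongs to the stream, and whether it is fresh, is determined before its sampling coin is tossed. So the coins of successive stream members are independent with success probability $2^{-i}$, and the same is true of the coins of successive fresh members. If either sequence ends early, extend it with independent coins.

If (G1) fails, a binomial variable of mean $\nu$ exceeds $3\nu$. By the Chernoff bound, this has probability at most $e^{-\nu}$.

If (G2) fails, the first $2^i\nu/(32g)$ coins of fresh members contain at most $g$ successes. Their mean is $\nu/(32g)\ge2g$, so this has probability at most $e^{-\nu/(256g)}$.

There are at most $M^2N(N+1)^{3g}$ tuples. By the definition of $\nu$, each kind of failure has total probability at most $1/4$. ∎

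**Lemma 7.** *In a good completed epoch, every ranking $\sigma$ has a vector $\theta^*$ with $\|\theta^*\|_1\le R$ that satisfies Properties 1 and 2.*

*Proof.* **Construction.** For each action $u$, let $i_u\ge0$ be the least integer with $2^{i_u}\nu\ge m_u$. Run the process above for the tuple $(j(u),u,i_u,S_u,U_u)$.

By (G1), the list $\mathcal L_{j(u),u,i_u}$ stores every member of the stream that is sampled at this rate. Let $E_u$ be the positions of the selected sets in the list. Then $|E_u|\le|U_u|/h\le r$. So for every $\psi\in\Psi$, the tuple
$$\gamma(u,\psi)=(j(u),u,i_u,\psi,\psi(W_u),E_u)$$
is a guess.

Let $x_n(u,\psi)$ be the number of $v\in C_{\gamma(u,\psi)}(A_n)$ with $\psi(v)\in\psi(S_u)$. As in the algorithm, candidates are computed just before $A_n$ is filed. With $q$ from Lemma 2, define
$$f_n(u)=\frac1{|\Psi|}\sum_{\psi\in\Psi}\mathbf 1[\gamma(u,\psi)\text{ is active on }A_n]\;q(x_n(u,\psi)).\tag{3}$$

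We have
$$\frac{x_n(u,\psi)}{2h}=\sum_{y\in\psi(S_u)}\frac{|C_{\gamma(u,\psi)}(A_n)\cap\psi^{-1}(y)|}{2h}.$$
The $k$-th power of this expression, multiplied by the indicator in (3), is a sum of at most $g^k$ features. These features do not depend on $n$, and they vanish on all actions other than $u$. Hence $f_n(a)=\langle\theta^*,\phi_n(a)\rangle$ for a single vector $\theta^*$, and Lemma 2 gives
$$\|\theta^*\|_1\le N\cdot3h\,7^{3d}g^{3d}=R.$$

**Property 1.** Suppose that $\gamma(u,\psi)$ is active on $A_n$. Then $A_n$ is in the stream of $u$. We claim that every $v\in A_n\cap\mathrm{Pre}(u)$ is a candidate, whatever $\psi$ is. By Lemma 4(a), $v\in S_u$ and (C1) holds. Lemma 4(b) gives (C2). Selected sets avoid $S_u$, which gives (C3). Therefore
$$|A_n\cap\mathrm{Pre}(u)|\le x_n(u,\psi)\le2h.$$
Lemma 2 now yields
$$-\frac1{64\,|A_n\cap\mathrm{Pre}(u)|^2}\le f_n(u)\le0\qquad\text{for }u\in A_n\setminus\{\sigma(A_n)\},\tag{4}$$
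as well as $-1/64\le f_n(\sigma(A_n))\le1$. This proves Property 1.

**Property 2.** Call $A_n$ *useful* if it is covered and is not fresh in the process for $\sigma(A_n)$. We first show that most covered sets are useful.

If $i_u=0$, every fresh set in the process for $u$ is selected, so there are at most $g$ of them. If $i_u\ge1$, then $2^{i_u}\nu<2m_u$, and (G2) bounds their number by $m_u/(16g)$. By Lemma 5, the number of covered sets that are not useful is at most
$$gN+\frac1{16g}\sum_um_u\le\frac Q{16}+\frac Q{16}=\frac Q8.$$

Now fix a useful $A_n$, let $u=\sigma(A_n)$, and consider layer $j(u)$ just before $A_n$ is filed. Let $Y$ consist of the actions of $A_n$ that are not $g$-saturated, together with all members of their $h$-blocks. Since $A_n$ passes the layer, $|Y|\le gh^2\le g^3$.

Call $\psi$ *clean* if it maps no action of $Y\setminus S_u$ into $\psi(S_u)$. At most a $g^4/b=1/8$ fraction of $\Psi$ is not clean. Fix a clean $\psi$ and count the candidates of $\gamma(u,\psi)$.

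- Fewer than $h$ of them are not $h$-saturated, because $A_n$ passes the layer.
- Let $v$ be an $h$-saturated candidate. By (C1), its $h$-blocks lie in $Y$. By (C2) and cleanness, at least $h/2$ of them meet $S_u$. So $v\in U_u$ by Lemma 4(c). The filled positions of $E_u$ hold exactly the sets selected so far, so (C3) says that $v$ is outside the current set $G$. Finally, $A_n$ avoids $S_u$ and is not fresh, so $|(A_n\cap U_u)\setminus G|\le h$. There are thus at most $h$ such candidates.

The guess is therefore active. All its candidates lie in $Y\setminus S_u$, so $x_n(u,\psi)=0$ and the term for $\psi$ in (3) equals $1$. Every other term is at least $-1/64$. Hence $f_n(u)\ge7/8-1/64$.

For a fixed $n$, the numbers $|A_n\cap\mathrm{Pre}(u)|$ in (4) are distinct positive integers. Since $(1+\pi^2/6)/64<1/16$, every covered set satisfies
$$\sum_{a\in A_n}f_n(a)\ge\frac78\,\mathbf 1[A_n\text{ is useful}]-\frac1{16}.$$
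On a set that is not covered, all scores vanish by Lemma 5. Summing over $n$ gives
$$\sum_{n=1}^M\sum_{a\in A_n}f_n(a)\ge\Big(\frac{49}{64}-\frac1{16}\Big)Q\ge\frac Q2\ge\frac{gM}{16N}.\qquad∎$$

To compare the learner with a ranking, define
$$\xi_t(\sigma)=\kappa_t(a_t)\,\mathbf 1[\text{round }t\text{ is a mistake and }a_t=\sigma(\mathcal A_t)].$$

**Lemma 8.** *(a) For every good completed epoch and every $\sigma$, the sum of $\xi_t(\sigma)$ over the epoch is at least $gM/(32N)$.*

*(b) We have $\mathbb E\big[\max_\sigma\big(\sum_{t=1}^T\xi_t(\sigma)-4L(\sigma)\big)\big]\le2N^2\ln N$.*

*Proof.* (a) Let $z_n$ be the $n$-th vector given to HEDGE. Since $0\le\kappa_t\le2N$, its coordinates lie in $[-2N,1]$. Both cases of step 2 give $\kappa_t(a_t)w(a_t)=w^+$, so
$$\langle\theta_n,z_n\rangle=\sum_aw(a)-w^+\le0.$$
Take $\theta^*$ from Lemma 7. By Lemma 1 and (2),
$$\Big\langle\theta^*,\sum_nz_n\Big\rangle\le2NR\sqrt{2M\ln(2D)}\le\frac M{32N}.$$
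By Properties 1 and 2, the left side is at least $gM/(16N)-\sum_t\xi_t(\sigma)$, where $t$ ranges over the epoch. Rearranging proves (a).

(b) When $w^+>0$, the actions dropped in step 2 have total positive score at most $w^+/2$. Hence $p_t(a)\kappa_t(a)\le2$ for all $a$, and this also holds when $w^+=0$.

Fix $\sigma$, and condition on the past, $\mathcal A_t$ and $\ell_t$. Then $\xi_t(\sigma)\in[0,2N]$ has mean at most $2\ell_t(\sigma(\mathcal A_t))$. Because $e^x\le1+2x$ on $[0,1]$, the conditional mean of $e^{\xi_t(\sigma)/(2N)}$ is at most $e^{4\ell_t(\sigma(\mathcal A_t))/(2N)}$. Iterating over $t$ gives
$$\mathbb E\exp\Big(\frac{\sum_t\xi_t(\sigma)-4L(\sigma)}{2N}\Big)\le1.$$
Summing over the $N!$ rankings and applying Jensen's inequality bounds the expected maximum by $2N\ln N!\le2N^2\ln N$. ∎

**Proof of Theorem 3.** Let $X$ be the number of completed epochs, and let $X'$ be the number of these that are good. At most $X+1$ epochs start, so Lemma 6 gives $\mathbb E[X-X']\le(\mathbb E[X]+1)/2$. Equivalently, $\mathbb E[X]\le2\mathbb E[X']+1$.

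Apply Lemma 8 to a ranking that attains $L^*$. Both parts hold for all rankings at once, so this ranking may depend on the run. We obtain
$$\frac{gM}{32N}\,\mathbb E[X']\le4\,\mathbb E[L^*]+2N^2\ln N.$$
There are at most $M(X+1)$ mistakes. Therefore
$$\mathbb E\Big[\sum_t\ell_t(a_t)\Big]\le2M\,\mathbb E[X']+2M\le\frac{256N}g\,\mathbb E[L^*]+\frac{128N^3\ln N}g+2M.$$

It remains to bound the parameters. Since $h\le2s^2$, we have $d=O(s)$. If $r>0$, then $g^{2/3}\le h\le K$, so $r=O(g^{1/3})=O(s)$. Thus $R$ and $M$ are at most $N^{O(1)}g^{O(s)}$, which bounds the additive term.

It also follows that $\nu=O(g^2\ln N)$. Using $(\ln N)^r\le r!\,N$ and $r\le g$, we get $(3\nu+1)^r\le Ng^{O(s)}$. So $D\le N^{O(1)}g^{O(s)}$ by (1). A round takes time polynomial in $N$, $M$ and $D$. ∎

## 4 The Polynomial-Time Setting

Two choices of $g$ keep the running time polynomial.

**Corollary 9.** *Each of the following ratios is achievable under bandit feedback. In both cases, the time per round and the additive term are polynomial in $N$ and independent of $T$.*

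*(a) $O\big(N(\log\log N/\log N)^3\big)$, with no restriction on the available sets.*

*(b) $O\big(1+N^{1-c/\sqrt K}\big)$, for any constant $c>0$. The degree of the polynomial depends only on $c$.*

*Proof.* For (a), we may assume that $N$ is large. Take $K=N$ and $g=\lfloor(\ln N/\ln\ln N)^3\rfloor$. Then $g^{1/3}\ln g=O(\ln N)$.

For (b), take $g=\min\{N,\max\{8,\lceil N^{c/\sqrt K}\rceil\}\}$. If $g=8$, then $s\le2$. Otherwise $g\le N^{2c/\sqrt K}$, and so $g^s\le N^{2c}$. ∎

A *decision list* on $\{0,1\}^n$ is a sequence of rules of the form "if this literal is true, output this label", followed by a default label. The first rule that applies determines the output.

**Corollary 10.** *Let $\alpha=O(n(\log\log n/\log n)^3)$ be the ratio of Corollary 9(a) for $N=4n+2$. There is a polynomial-time online classifier whose expected number of errors on any sequence is at most $\alpha$ times that of the best decision list, plus $\mathrm{poly}(n)$.*

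*Given i.i.d. examples from any distribution, one can compute in time $\mathrm{poly}(n,1/\epsilon)$ a randomized classifier with expected error at most $\alpha\cdot\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}$ is the least error of a decision list.*

*Proof.* Create one action for each pair of a literal and a label, available when the literal is true. Add two default actions, one per label, that are always available. An action has loss $1$ if its label is wrong and loss $0$ otherwise. Every decision list is realized by a ranking, so Corollary 9(a) gives the first claim.

For the second claim, let $\beta$ be the additive term. Run the classifier on $T=\lceil\beta/\epsilon\rceil$ examples, and output its prediction rule from a uniformly random round. The bound follows from $\mathbb E[L^*]\le T\cdot\mathrm{OPT}$. ∎

## 5 Conclusions

We have shown that adversarial sleeping bandits admit an approximation ratio of $o(N)$ in polynomial time, with an additive term independent of the horizon. This comes at a price. LEVEL is deterministic for binary losses and has additive term $O(N^2)$, whereas our guarantee holds in expectation and involves a much larger polynomial.

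For unrestricted $K$, the ratio improves by a polylogarithmic factor, and we do not know whether $N^{1-\Omega(1)}$ is possible in polynomial time. The question of Emamjomeh-Zadeh et al. (2021), whether a ratio of $\mathrm{poly}(K)$ is achievable efficiently for arbitrary losses, also remains open.
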